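# Optimal Uniform Kullback–Leibler Rates for Neural Variational Cut Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational cut-Bayes methods approximate a family of downstream posteriors $p(\theta\mid\eta)$ by one conditional normalizing flow. Song, Pramanik and Datta (2025) bounded the number of parameters needed for Kullback–Leibler divergence (KLD) at most $\varepsilon$, uniformly over a $k$-dimensional $\eta$. Their theory is for scalar $\theta$ and excludes polynomial tails. Their bound is at least of order $\varepsilon^{-(k+1)}$, and is superpolynomial in general.

We determine the optimal number of parameters, up to logarithmic factors, for $\theta\in\mathbb R^d$ and log-densities with $s$ locally bounded derivatives. It is $\varepsilon^{-(d+k)/(4s)}$ for unconstrained monotonic neural network flows. For an autoregressive rational quadratic spline layer it is the larger of this quantity and $\varepsilon^{-1/6}$. The upper and lower bounds also match in the spikiness of the target, its sensitivity to $\eta$, and the depth of the networks. No condition is placed on the quantile map, and Cauchy and Student targets are covered with a Gaussian base. On the original target class with polynomially growing moduli, the exact exponent is $(k+1)/4$.

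## 1 Introduction

A Bayesian analysis often takes the posterior of a quantity $\eta$ from an earlier study and uses it, unrevised, to learn new parameters $\theta$. The resulting joint law is the cut posterior (Plummer, 2015), which solves a constrained variational problem (Yu et al., 2023). Conditional normalizing flows are a flexible variational family for this problem (Carmona and Nicholls, 2022). The NeVI-Cut method of Song et al. (2025) trains such a flow from upstream draws alone.

Song et al. also proved KLD approximation rates that are uniform in $\eta$. These cover rational quadratic neural spline flows (RQ-NSF; Durkan et al., 2019) and unconstrained monotonic neural networks (UMNN; Wehenkel and Louppe, 2019). Their results leave two questions open.

- **Which targets can be approximated at a guaranteed rate?** Their theory needs a scalar $\theta$, whereas all four of their data analyses are multivariate. It also needs a growth condition on the quantile map that fails for Student tails.
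- **What is the true rate?** Their parameter count is in general superpolynomial in $1/\varepsilon$, does not improve with smoothness, and comes without a lower bound.

We answer both. Let $L_\theta$ and $L_\eta$ be the inverse length scales on which $\log p$ varies in $\theta\in\mathbb R^d$ and $\eta\in\mathbb R^k$, and let $s$ be its smoothness. Put
$$
\mathsf N=L_\theta^{d}L_\eta^{k}\,\varepsilon^{-(d+k)/(2s)},\qquad 
\mathsf K=L_\theta\,\varepsilon^{-1/(2\sigma)},\qquad \sigma=\min(s,3). \tag{1}
$$
Up to logarithmic factors, the optimal size of a UMNN flow whose networks have depth at most $D$ is $\mathsf N/D+\sqrt{\mathsf N}$. For an RQ-NSF layer it is $\mathsf N/D+\sqrt{\mathsf N}+\mathsf K$. This holds for every $D$ above a polylogarithmic threshold.

The earlier proof approximates the quantile map as a generic Lipschitz function. Its Lipschitz constant involves the reciprocal of the smallest value of the density, so tails and valleys between modes are very expensive. We instead store a regularized *density* in the network and let the network compute the quantiles. Small values of the density then enter only through their logarithm.

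Section 2 describes the flows and the existing rates. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 Background

### 2.1 Variational Inference for Cut-Bayes

Let $\mu$ be the upstream posterior, supported on a compact set $K_\eta$. After rescaling, $K_\eta\subset[0,1]^k$ with $k\ge1$. The cut posterior is $p(\theta\mid\eta)\,\mu(d\eta)$. The KLD from $q(\theta\mid\eta)\,\mu(d\eta)$ to it is
$$
R_\mu(q)=\int \mathrm{KL}\big(q(\cdot\mid\eta)\,\|\,p(\cdot\mid\eta)\big)\,\mu(d\eta).
$$
NeVI-Cut minimizes this loss, with $\mu$ replaced by the empirical law of the upstream draws, over the laws $q_T(\cdot\mid\eta)$ of $T(\eta,Z)$, $Z\sim N(0,I_d)$. We write $\phi,\phi_d$ for the standard normal densities and $\Phi$ for the distribution function.

### 2.2 Normalizing Flows

A *network* is a directed acyclic graph in which each non-input unit applies an affine function to earlier units, possibly followed by a ReLU. Its size is the number of weights, including biases. Its depth is the length of its longest path.

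A **UMNN layer** has coordinates
$$
T_j(\eta,z)=a_j(\eta,z_{<j})+\int_0^{z_j}\exp g_j(\eta,z_{<j},v)\,dv,
$$
where $a_j$ and $g_j$ are networks.

An **RQ-NSF layer** with $K$ bins has coordinates $T_j(\eta,z)=\tau(z_j;\mathbf h_j(\eta,z_{<j}))$, where $\mathbf h_j$ is a network with $3K$ outputs. These are $\log B$, $K$ width logits, $K$ height logits, and $K-1$ log-slopes. The widths and heights are $2B$ times the softmax of their logits. They define knots $(x_i,y_i)$ running from $(-B,-B)$ to $(B,B)$, with slopes $s_i$, where $s_0=s_K=1$. Outside $[-B,B]$ the map $\tau$ is the identity. On the $i$th bin,
$$
\tau(z)=y_{i-1}+(y_i-y_{i-1})\,r\Big(\frac{z-x_{i-1}}{x_i-x_{i-1}}\Big),\qquad 
r(v)=\frac{v^2+av(1-v)}{1+(a+b-2)v(1-v)}, \tag{2}
$$
where $a$ and $b$ are $s_{i-1}$ and $s_i$ divided by the secant slope of the bin.

A *flow* is a composition of layers, with coordinate permutations allowed between them. Coupling layers are a special case. The size of a flow is the total size of its networks, and its depth is their largest depth. It has *level* $\Lambda\ge1$ if all weights lie in $[-e^\Lambda,e^\Lambda]$, the $a_j$ are clipped to that interval, and the $g_j$ and $\mathbf h_j$ are clipped to $[-\Lambda,\Lambda]$.

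### 2.3 Existing Uniform Rates

Song et al. take $d=1$. Their Assumption 1 includes the following conditions.

- **(A1)** On $[-M,M]\times K_\eta$, $\log p$ is $L_S(M)$-Lipschitz in $\theta$ and $L_{CP}(M)$-Lipschitz in $\eta$ for the $\ell_1$ norm.
- **(A2)** The quantile map $T_p(\eta,z)=F_p^{-1}(\Phi(z)\mid\eta)$ satisfies $|T_p(\eta,0)|\le M_0$ and $|\log\partial_zT_p|\le A_d+B_d|z|$. Hence $|T_p|\le G(|z|)$, where $G(z)=M_0+ze^{A_d+B_dz}$.
- **(A3)** $p(\theta\mid\eta)\ge ce^{-\alpha\theta^2}$.

Let $T$ be increasing and $C^1$ in $z$, and let it obey the bounds in (A2) with larger constants $M^*,A^*,B^*$. Write $\widetilde G$ for the corresponding envelope and $z_\varepsilon=R_0\sqrt{\log(1/\varepsilon)}$ for a suitable constant $R_0$. Their Theorem 1 gives $\sup_\eta\mathrm{KL}(q_T\|p)\le\varepsilon$ once $T(\eta,0)$ and $\log\partial_zT$ match those of $T_p$ on $K_\eta\times[-z_\varepsilon,z_\varepsilon]$ to accuracy
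$$
\frac{\varepsilon}{6\{1+\widetilde G(z_\varepsilon)L_S(\widetilde G(z_\varepsilon))\}}. \tag{3}
$$
The parameter bounds they derive from it, for UMNN and for a simplified spline with equal widths, contain the factor
$$
\big(e^{\alpha G(z_\varepsilon)^2}/\varepsilon\big)^{k+1}. \tag{4}
$$
When $B_d>0$, this exceeds every power of $1/\varepsilon$.

## 3 Theory

### 3.1 Uniform KLD Approximation Rates in Any Dimension

We measure smoothness in the coordinates $u=\operatorname{arcsinh}\theta$, taken componentwise. They are comparable to $\theta$ near the origin and logarithmic in the tails. Fix an integer $s\ge1$ and constants $c,\alpha>0$.

**Assumption 1 (Target class at accuracy $\varepsilon$).** There are $M,L_\theta,L_\eta\ge1$ with the following properties.

(i) *Effective support.* $\int_{\|\theta\|_\infty>M}p(\theta\mid\eta)\,d\theta\le\varepsilon/2$ for all $\eta\in K_\eta$.

(ii) *Spikiness and perturbation rate.* Let $R=\operatorname{arcsinh}M$ and $Q=[-R-3,R+3]^d$. There is $U\in C^{s-1,1}([0,1]^k\times Q)$ such that, for each $\eta\in K_\eta$, $p(\sinh u\mid\eta)\propto e^{U(\eta,u)}$ on $Q$, and
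$$
|\partial_u^a\partial_\eta^bU|\le L_\theta^{|a|}L_\eta^{|b|}\quad\text{a.e., for }1\le|a|+|b|\le s .
$$

(iii) *Tail thinness.* $p(\theta\mid\eta)\ge ce^{-\alpha\|\theta\|^2}$ on $\mathbb R^d\times K_\eta$.

Part (ii) involves only the unnormalized posterior. Some condition like (iii) is needed, since every RQ-NSF has infinite KLD to $p\propto\exp(-e^{\theta^2})$. Throughout,
$$
\Omega=ML_\theta L_\eta/\varepsilon,\qquad \ell=\log\Omega .
$$
Table 1 gives examples. In each of them $L_\theta$, $L_\eta$ and $\ell$ are polylogarithmic in $1/\varepsilon$.

| Distribution | $s$ | $M$ | $L_\theta$ | $L_\eta$ |
|---|---|---|---|---|
| Multivariate normal | any | $O(\sqrt{\log(1/\varepsilon)})$ | $O(M^2)$ | $O(M^2)$ |
| Generalized Gaussian with shape in $[1,2]$, including Laplace | $1$ | $O(\log(1/\varepsilon))$ | $O(M^2)$ | $O(M^2\log M)$ |
| Multivariate Student $t_\nu$, including Cauchy | any | $O(\varepsilon^{-1/\nu_{\min}})$ | $O(1)$ | $O(\log M)$ |

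*Table 1. Parameters are $C^s$ in $\eta\in[0,1]^k$, with nondegenerate scales and $\nu\ge\nu_{\min}>0$. Finite mixtures within a row, with positive $C^s$ weights, have the same orders.*

**Theorem 1 (Uniform KLD rates of conditional flows).** There are $C,\varepsilon_0>0$, depending only on $d,k,s,c,\alpha$, with the following property. Let $\varepsilon\le\varepsilon_0$, let $p$ satisfy Assumption 1, and let $1\le t\le\sqrt{\mathsf N}$ be an integer. Then
$$
\sup_{\eta\in K_\eta}\mathrm{KL}\big(q_T(\cdot\mid\eta)\,\|\,p(\cdot\mid\eta)\big)\le\varepsilon
$$
is achieved by each of the following:

(a) one UMNN layer of size at most $\ell^C\,\mathsf N/t$;

(b) one RQ-NSF layer with at most $\ell^C\mathsf K$ bins and size at most $\ell^C(\mathsf N/t+\mathsf K)$.

Both flows have depth at most $\ell^Ct$ and level $C\ell$. Given $\varepsilon,t$ and the constants in Assumption 1, their architectures do not depend on $p$.

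The radius $M$ enters only through its logarithm. Polynomial tails therefore cost no additional power of $\varepsilon$, even with a Gaussian base.

Several other works give quantitative results for transport maps. Zech and Marzouk (2022) treat analytic densities on a cube, and Baptista et al. (2025) develop a general stability framework. Álvarez-López et al. (2025) and Geshkovski and Ruiz-Balet (2026) construct continuous-time flows with guarantees in KLD or total variation. Huang et al. (2027) give statistical rates for conditional flow matching, averaged over the conditioning variable. To our knowledge, the only earlier uniform KLD rates for the present architectures are those of Song et al.

The square root in $\sqrt{\mathsf N}$ is the known effect of bit extraction in deep ReLU networks (Bartlett et al., 1998; Yarotsky, 2018; Lu et al., 2021; Nagler, 2026). We also use inversion by binary search inside a network, an idea of Bailey and Telgarsky (2018).

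### 3.2 Matching Lower Bounds

The rates are already optimal for local perturbations of a Gaussian. Let $\mathcal H_s(L_\theta,L_\eta)$ consist of the conditional densities $p=\phi_d(\theta)e^{V(\eta,\theta)}$, $\eta\in[0,1]^k$, where $V$ is smooth, vanishes for $\theta\notin[-1,1]^d$, and satisfies
$$
|\partial_\theta^a\partial_\eta^bV|\le L_\theta^{|a|}L_\eta^{|b|}\qquad\text{for }0\le|a|+|b|\le s.
$$
These densities satisfy Assumption 1 with $M=\sqrt{2\log(2d/\varepsilon)}$, $\alpha=1/2$, $c=e^{-1}(2\pi)^{-d/2}$, and $C(L_\theta+M^2)$ in place of $L_\theta$. The last change affects (1) only by logarithmic factors.

**Theorem 2 (Lower bounds).** There are $c_0,\varepsilon_0>0$, depending only on $d,k,s$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $L_\theta,L_\eta\ge1$. Suppose that for every $p\in\mathcal H_s(L_\theta,L_\eta)$ some flow of level $\Lambda$, with at most $J$ layers of either type, size at most $m$ and depth at most $D$, satisfies
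$$
\int_{[0,1]^k}\mathrm{KL}\big(q_T(\cdot\mid\eta)\,\|\,p(\cdot\mid\eta)\big)\,d\eta\le\varepsilon .
$$
Put $\bar\Lambda=\Lambda+\log(mL_\theta/\varepsilon)$.

(a) We have $m\min(m,D)\ge c_0\,\mathsf N/(J^2\bar\Lambda)$.

(b) If the flows are single RQ-NSF layers, their largest number of bins $K$ satisfies
$$
m\ge K\ge c_0L_\theta\max\{\varepsilon^{-1/(2s)}/\bar\Lambda,\ \varepsilon^{-1/6}\}.
$$

At polylogarithmic level, Theorems 1 and 2 give the optimal sizes announced after (1). Part (a) cannot be circumvented by stacking polylogarithmically many layers, or by asking only for average accuracy in $\eta$.

Part (b) shows that a spline layer saturates at three derivatives. There is a smooth target for which its KLD is at least of order $K^{-6}$, whatever the knots and the conditioner. With unrestricted depth, a UMNN layer is therefore polynomially smaller than a spline layer exactly when $s>3(d+k)/2$.

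Fourth-order accuracy of the interpolant (2) goes back to Gregory and Delbourgo (1982). The recent preprint arXiv:2612.24616 also uses an obstruction to rational approximation, in comparing fixed and movable bins for approximating diffeomorphisms.

### 3.3 Rates on the Class of Song et al.

**Corollary 1.** Let $d=1$ and let $p$ satisfy (A1)–(A3). Then Theorem 1 applies with $s=1$ and
$$
M=1\vee G\big(\sqrt{2\log(2/\varepsilon)}\big),\quad L_\theta=1\vee26ML_S(25M),\quad L_\eta=1\vee L_{CP}(25M).
$$
If $L_S$ and $L_{CP}$ grow at most polynomially, both architectures reach uniform KLD $\varepsilon$ with size
$$
\varepsilon^{-(k+1)/4}\,e^{O(\sqrt{\log(1/\varepsilon)})}.
$$
At polylogarithmic depth the same holds with exponent $(k+1)/2$. There is a class of this kind on which neither exponent can be lowered by flows whose level and number of layers are $\varepsilon^{-o(1)}$.

Compared with (4), the factor $e^{\alpha G^2}$ disappears and the exponent is divided by four. One factor of two is available for every flow class covered by the earlier theorem.

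**Proposition 1.** In the setting of Section 2.3, take $R_0=2$. For all small $\varepsilon$, the conclusion $\sup_\eta\mathrm{KL}(q_T\|p)\le\varepsilon$ still holds when the numerator of (3) is replaced by $\sqrt\varepsilon$.

### 3.4 Consequences for NeVI-Cut

**Corollary 2.** In the setting of Theorem 1, let $\mathcal Q$ be the variational family obtained from either architecture by varying its weights at level $C\ell$. For every probability measure $\mu$ on $K_\eta$, the loss $R_\mu$ has a minimizer $\hat q$ in $\mathcal Q$, and $R_\mu(\hat q)\le\varepsilon$.

When $\mu$ is the upstream posterior, this bounds the KLD to the cut posterior. When $\mu$ is the empirical law of any finite set of draws, it bounds the KLD to the law that nested MCMC targets with those draws. Theorem 2 shows that the size cannot be reduced, beyond logarithmic factors, when $\mu$ is uniform on the cube.

## 4 Discussion

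The cost of a conditional flow is governed by the regularity of the log-density. The regularity of the quantile map, the depth of the valleys between modes, and the radius of the effective support affect only logarithmic factors.

Some limits should be stated. We have not optimized the powers of $\ell$, and they depend on the dimensions. Theorem 1(b) uses learned widths and heights, as in Durkan et al. and in the NeVI-Cut algorithm. For the simplified spline analysed by Song et al. we prove only Proposition 1. Our clipping level grows like $\ell$, and the size $\sqrt{\mathsf N}$ requires deep networks with high-precision weights. The choice $t=1$ is closer to practice. The $\varepsilon^{-1/6}$ bound concerns one spline layer, and we do not know its analogue for stacks. Optimization error and rates in the number of upstream draws are not addressed.

# Supplement

In Sections S1–S3, constants $C$ depend only on $d,k,s,c,\alpha$, and $\varepsilon_0$ is chosen last. We write $X\lesssim Y$ for $X\le\ell^CY$. A quantity is *moderate* if its absolute value is at most $\Omega^C$. Put
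$$
Q_i=[-R-i,R+i]^d,\quad \lambda=\ell L_\theta,\quad\kappa=\Omega^{-8},\quad\delta=\sqrt\varepsilon/\ell,\quad h=\delta^{1/s}.
$$
Thus $Q=Q_3$, $R\le C\ell$, $\sinh(R+3)\le25M$ and $\cosh(R+3)\le26M$.

## S1 Proofs of the General KLD Bounds

Let $\pi(u\mid\eta)=p(\sinh u\mid\eta)\prod_j\cosh u_j$ be the target density of $u$.

**Lemma S1 (Regularized density).** There are positive functions $f,\hat f$ on $[0,1]^k\times Q$ with the following properties.

(a) Each $f(\eta,\cdot)$ is a probability density, $\log f$ is $C\lambda$-Lipschitz in $u$, and $f$ and $1/f$ are moderate. For $\eta\in K_\eta$,
$$
f\le\frac{\pi}{1-\varepsilon/2}+\frac\kappa{|Q|},\qquad\int_{Q\setminus Q_1}f\,du\le3\kappa. \tag{S1}
$$

(b) The function $\hat f$ is $C^3$ and has a moderate Lipschitz constant. It is a polynomial of bounded degree on each cell of a uniform grid with $n_\theta\lesssim L_\theta/h$ cells per $u$-axis and $n_\eta\lesssim L_\eta/h$ cells per $\eta$-axis. Moreover,
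$$
|\hat f/f-1|\le C\delta,\qquad|\partial_{u_j}^i\hat f|\le C\lambda^i(1+h^{s-i})\hat f\quad(i=1,2,3). \tag{S2}
$$

In particular, the grid has $\lesssim\mathsf N$ cells.

*Proof.* (a) Define
$$
\chi(u)=\kappa^{\sum_j(|u_j|-R)_+^{s+1}},\qquad g=e^U\chi\prod_j\cosh u_j,\qquad f=(1-\kappa)\frac{g}{\int_Qg\,du}+\frac\kappa{|Q|}.
$$
Call a positive function $F\in C^{s-1,1}$ regular if $|\partial_u^a\partial_\eta^bF|\le C\lambda^{|a|}L_\eta^{|b|}F$ for $|a|+|b|\le s$. By the chain and product rules, regularity is preserved by sums, products, reciprocals and integration over $u$. The functions $e^U$ and $\cosh u_j$ are regular. So is $\chi$, because the derivatives of $\log\chi$ up to order $s$ are $O(\ell)$.

Hence $f$ is regular, which gives the Lipschitz bound. Since $f(\eta,\cdot)$ integrates to one, it follows that $\kappa/|Q|\le f\le C\lambda^d$.

For $\eta\in K_\eta$ we have $g/\int g=\pi\chi/\int_Q\pi\chi\le\pi\chi/(1-\varepsilon/2)$, because $\chi=1$ on $Q_0$. Also $\chi\le1$ everywhere and $\chi\le\kappa$ outside $Q_1$. This proves (S1).

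(b) Use the coordinates $(L_\eta\eta,\lambda u)$. There $|\partial^af|\le Cf$ for $|a|\le s$, so $f$ changes by a bounded factor over bounded distances. Take a uniform grid with steps in $[h/2,h]$. Let $\{\beta_v\}$ be a nonnegative tensor-product $C^3$ partition of unity, polynomial of fixed degree on each cell, with $\beta_v$ supported on the cells adjacent to the vertex $v$. Let $P_v$ be the Taylor polynomial of $f$ at $v$ of degree $s-1$, and put $\hat f=\sum_v\beta_vP_v$.

On a cell with vertex $v_0$, every vertex $v$ of the cell satisfies $|P_v-f|\le Ch^sf(v_0)$. So both $|\hat f-f|$ and $|\hat f-P_{v_0}|$ are at most $Ch^sf(v_0)$ there. Since $\hat f-P_{v_0}$ is a polynomial of bounded degree on the cell, equivalence of norms gives $|\partial^a(\hat f-P_{v_0})|\le Ch^{s-|a|}f(v_0)$. Together with $|\partial^aP_{v_0}|\le Cf(v_0)$, this proves (S2) and the Lipschitz claim. ∎

We next define the triangular map of $\hat f$. Put
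$$
\hat f_j(\eta,u_{\le j})=\int\hat f\,du_{>j}\quad(0\le j\le d),\qquad H_j(\eta,u_{\le j})=\int_{-R-3}^{u_j}\hat f_j(\eta,u_{<j},v)\,dv .
$$
Recursively, let $\hat u_j(\eta,z_{\le j})$ be the root $v$ of
$$
H_j(\eta,\hat u_{<j},v)-\Phi(z_j)\hat f_{j-1}(\eta,\hat u_{<j})=0, \tag{S3}
$$
and let $\hat T_j=\sinh\hat u_j$. The conditional density $\varrho_j=\hat f_j/\hat f_{j-1}$ is moderate and at least $\varrho_*:=\Omega^{-C}$. Writing $\partial_j=\partial/\partial z_j$, we have
$$
\partial_j\hat T_j=\cosh(\hat u_j)\,\phi(z_j)/\varrho_j(\eta,\hat u_{\le j}). \tag{S4}
$$

Choose $1\le Z_0\le C\sqrt\ell$ with $\phi(Z_0)\le\varrho_*/(26M)$. Let
$$
\mathcal Z=[-Z_0,Z_0]^d,\qquad E_\eta=\{z:\hat u(\eta,z)\in Q_2\}.
$$
By (S4), $\partial_j\hat T_j\le1$ when $|z_j|=Z_0$, and $|\log\partial_j\hat T_j|\le C\ell$ on $\mathcal Z$. On $[-R-2,R+2]$ each conditional distribution function lies in $[\varrho_*,1-\varrho_*]$. Hence $E_\eta\subset\mathcal Z$.

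We use the following elementary inequality twice. If $q,\bar p$ are probability densities and $\xi=\log(q/\bar p)$ satisfies $|\xi|\le\rho\le1$ on a set $S$, then $\xi\le1-e^{-\xi}+\xi^2$ gives
$$
\int_Sq\,\xi\le\rho^2+\int_{S^c}\bar p . \tag{S5}
$$

**Lemma S2 (From maps to KLD).** Let $T$ be a single layer of either type. Suppose that for all $\eta\in K_\eta$ and all $j$:

(a) on $E_\eta$, $\ |\operatorname{arcsinh}T_j-\hat u_j|\le C\delta/\lambda$ and $|\log\partial_jT_j-\log\partial_j\hat T_j|\le C\delta$;

(b) on $\mathbb R^d$, $\ |T_j|\le C(M+\ell+|z_j|)$ and $\log\partial_jT_j\ge-C\ell$.

Then $\sup_{\eta\in K_\eta}\mathrm{KL}(q_T\|p)\le\varepsilon$.

*Proof.* Fix $\eta$ and suppress it. Let $q=q_T$, let $S=T(E)\subset\sinh Q$, and let $\bar p$ be the density of $\sinh u$ for $u\sim f$.

*Step 1: Comparing $q$ with $\bar p$.* Changing variables one coordinate at a time gives $q(T(z))=\phi_d(z)/\prod_j\partial_jT_j$. By (S4),
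$$
\frac{\phi_d(z)}{\prod_j\partial_j\hat T_j}=\frac{\hat f(\hat u)}{\hat f_0\prod_j\cosh\hat u_j},\qquad\hat f_0=1+O(\delta).
$$
Hypothesis (a), (S2) and the Lipschitz bound on $\log f$ now give $|\log(q/\bar p)|\le C\delta$ on $S$.

Next, $S\supset\sinh Q_1$. Indeed, let $u^*\in Q_1$, and suppose that $z_{<j}$ has been chosen with $|\hat u_i|\le R+2$ for $i<j$. As $z_j$ varies, $\hat u_j$ sweeps $[-R-2,R+2]$, and meanwhile $\operatorname{arcsinh}T_j$ stays within distance one of it. By continuity it takes the value $u_j^*$. Thus (S1) and (S5) give
$$
\int_Sq\log(q/\bar p)\le C\delta^2+3\kappa .
$$

*Step 2: Comparing $\bar p$ with $p$.* Put $\kappa'=\kappa/|Q|$. By (S1), $\log(f/\pi)\le-\log(1-\varepsilon/2)+\log(1+\kappa'/\pi)$. Since $q\le2\bar p$ on $S$,
$$
\int_Sq\log\frac{\bar p}p\le-\log(1-\varepsilon/2)+2\int_Q(2\pi+\kappa')\log\Big(1+\frac{\kappa'}\pi\Big)\le\frac\varepsilon2+\varepsilon^2+C\kappa M^2 .
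$$
Here we used $\pi\log(1+\kappa'/\pi)\le\kappa'$, and $\pi\ge ce^{-CM^2}$ on $Q$.

*Step 3: The remainder.* By (S1) and (S2), $\Pr(Z\notin E)\le C\kappa$. Hypothesis (b) and Assumption 1(iii) give $\log(q/p)(T(z))\le C(M^2+\ell^2+\|z\|^2)$. By Cauchy–Schwarz, $S^c$ contributes at most $C(M^2+\ell^2)\sqrt\kappa\le C\varepsilon^2$.

The total is at most $\varepsilon/2+C\varepsilon/\ell^2+C\varepsilon^2\le\varepsilon$. ∎

**Proof of Proposition 1.** In this proof $\delta$ is the stated accuracy and $\widetilde G=\widetilde G(z_\varepsilon)\ge1$. On $|z|\le z_\varepsilon$, integrating the derivative gives
$$
|T-T_p|\le\delta+2\delta z_\varepsilon e^{A_d+B_dz_\varepsilon}\le3\delta\widetilde G,
$$
and both maps take values in $[-\widetilde G,\widetilde G]$. There
$$
\xi:=\log\frac{q_T}{p}(T)=\log\frac{\partial_zT_p}{\partial_zT}+\log\frac{p(T_p)}{p(T)}
$$
satisfies $|\xi|\le\delta+3\delta\widetilde GL_S(\widetilde G)\le\sqrt\varepsilon/2$.

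The interval between $T(\pm z_\varepsilon)$ and $T_p(\pm z_\varepsilon)$ has length at most $\widetilde G=e^{O(z_\varepsilon)}$. On it, $p\le e\,p(T_p(\pm z_\varepsilon))\le e\,\phi(z_\varepsilon)e^{A_d+B_dz_\varepsilon}$. So the $p$-mass outside $T([-z_\varepsilon,z_\varepsilon])$ is at most $e^{-z_\varepsilon^2/2+O(z_\varepsilon)}=\varepsilon^{2-o(1)}$.

For $|z|>z_\varepsilon$ we have $\xi\le A^*+B^*|z|+|\log c|+\alpha\widetilde G(|z|)^2$, whose Gaussian integral over this region is also $\varepsilon^{2-o(1)}$. By (S5), the KLD is at most $\varepsilon/4+\varepsilon^{2-o(1)}$, uniformly in $\eta$. ∎

## S2 Network Constructions

The lemmas in this section adapt the techniques credited in Section 3.1. We give proofs because we need many outputs at once, with control of the weights.

Vectors carry the maximum norm. A map on a moderate box has *cost* $(W,t)$ if:

- its values and its Lipschitz constant are moderate; and
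- for every fixed $A$, it is uniformly within $\Omega^{-A}$ of a network with moderate weights, size $\lesssim W$ and depth $\lesssim t$.

The implied exponents in the second condition may depend on $A$. Parallel evaluation adds sizes. A bounded number of compositions adds costs: clip the inner output to the domain of the outer map, and increase the inner accuracy to absorb the outer Lipschitz constant.

**Lemma S3 (Inversion and elementary functions).**

(a) Let $F(x,v)$ have cost $(W,t)$ on $\mathcal X\times[a,b]$. Suppose that it increases in $v$ with slope at least $\gamma$, where $1/\gamma$ is moderate, and that it has a root $v^*(x)\in[a,b]$ for each $x$. Then $v^*$ has cost $(W,t)$.

(b) The following have cost $(1,1)$: multiplication of two moderate numbers; $\exp$ on $[-C\ell,C\ell]$; $\Phi$ on $[-C\sqrt\ell,C\sqrt\ell]$; $\log x$ and $1/x$ on $[\Omega^{-C},\Omega^C]$; and $\Phi^{-1}$ on $[\Omega^{-C},1-\Omega^{-C}]$.

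*Proof.* (a) The root has Lipschitz constant at most $\operatorname{Lip}(F)/\gamma$. Let $\tilde F$ be a network within $\rho$ of $F$. Put $v_0=(a+b)/2$, $r_i=2^{-i-1}(b-a)$, and
$$
v_{i+1}=v_i-r_{i+1}\operatorname{clip}\big(\tilde F(x,v_i)/\rho,-1,1\big).
$$
The iterates stay in $[a,b]$. If $|v_i-v^*|\ge2\rho/\gamma$, the step has length exactly $r_{i+1}$ and points towards $v^*$. Otherwise it has length at most $r_{i+1}$. By induction, $|v_i-v^*|\le r_i+2\rho/\gamma$. Take $\rho$ to be a sufficiently negative power of $\Omega$ and use $O(\ell)$ steps.

(b) Let $\Delta(x)=2\min(x,1-x)$. On $[0,1]$, the function $x-\sum_{i=1}^n4^{-i}\Delta^{\circ i}(x)$ is within $4^{-n-1}$ of $x^2$ (Yarotsky, 2017). Rescaling and polarization give multiplication.

Rescale the domain of $\exp$ or $\Phi$ to $[-1,1]$. The Taylor coefficients at zero then satisfy $\sum_i2^i|c_i|\le\Omega^C$, so truncation at degree $O(\ell)$ suffices. Compute the monomials by repeated multiplication and clipping to $[-1,1]$. The errors of these steps add.

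Part (a) now gives $\log$ and $\Phi^{-1}$, and $1/x=\exp(-\log x)$. ∎

**Lemma S4 (Piecewise polynomials).** Let $F=(F_1,\dots,F_r)$ be defined on a moderate box of dimension $n\le d+k$, with moderate values and Lipschitz constant. Suppose that each $F_i$ is a polynomial of bounded degree on each of the $N$ cells of a uniform grid. Suppose also that $N$, $r$ and the reciprocals of the cell sides are moderate. Then for each moderate integer $t\ge1$, $F$ has cost $(Nr/t+t+r,\ t)$.

*Proof. Step 1: Tables.* Consider a table with $N$ rows of $b$ bits. We claim that a network of size $O(Nb/t+t+b)$ and depth $O(t)$ returns row $i$ on the integer input $i\in\{0,\dots,N-1\}$.

Store a word $\beta_1\beta_2\cdots$ as $\omega=\sum_l2\beta_l3^{-l}$. Then $\beta_1=\operatorname{clip}(3\omega-1,0,1)$, and $3\omega-2\beta_1$ stores the rest of the word. So decoding takes constant size and depth per bit. We also use that a continuous piecewise linear function with $N'$ pieces is a network of size $O(N')$ and bounded depth.

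If $b\ge t$, cut each row into $\lceil b/t\rceil$ words of at most $t$ bits. Obtain each word as a piecewise linear function of $i$, and decode the words in parallel.

If $b<t$, put $g=\lfloor t/b\rfloor$ consecutive rows in each word and write $i=gi_1+i_2$ with $0\le i_2<g$. On integers, both $i_1$ and the relevant word agree with piecewise linear functions having $O(N/g+1)$ pieces. Decode the word, and return $\sum_{a=0}^{g-1}(\beta_{ab+l}-|i_2-a|)_+$ as bit $l$. This proves the claim.

*Step 2: Away from cell boundaries.* Rescale so that the cells are unit cubes with nonnegative integer vertices. The polynomial coefficients in local coordinates are moderate, by equivalence of norms. Round each to $O(\ell)$ bits, and tabulate them with one row per cell, so that $b=O(r\ell)$.

Let $\rho$ be a sufficiently negative power of $\Omega$. If a coordinate $x$ is farther than $\rho$ from the integers, the binary digits of $\lfloor x\rfloor$ are obtained exactly by the $O(\ell)$ steps
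$$
\beta=\operatorname{clip}\big((x-2^i)/\rho,0,1\big),\qquad x\leftarrow x-2^i\beta,
$$
with $i$ decreasing to zero. This gives the cell index and the local coordinates. Apply Step 1 and evaluate the polynomials by Lemma S3(b).

*Step 3: All inputs.* Clip the input so that it is at least $(6n+1)\rho$ below the upper faces of the box. Run Step 2 at the $2n+1$ points $x+3a\rho(1,\dots,1)$, $a=0,\dots,2n$. Each coordinate is within $\rho$ of an integer for at most one $a$. So at least $n+1$ copies are accurate approximations of $F(x)$, and hence so is their componentwise median. A median of $2n+1$ numbers is a network of bounded size. ∎

## S3 Proof of Theorem 1

Put $W=\mathsf N/t$, so that $W\ge t$. The functions $\hat f_j$ and $H_j$ are piecewise polynomial on the grid of Lemma S1 and have moderate Lipschitz constants. By Lemma S4 they have cost $(W,t)$. The left side of (S3) has slope $\hat f_j\ge\Omega^{-C}$ in $v$. By Lemma S3, (S4) and induction on $j$,
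$$
\hat u_j,\ \hat T_j\ \text{ and }\ \log\partial_j\hat T_j\ \text{ have cost }(W,t)\text{ on }[0,1]^k\times\mathcal Z. \tag{S6}
$$
In all the constructions, only the entries of the tables depend on $p$.

### S3.1 Unconstrained Monotonic Neural Networks

Let $a_j$ and $g_j$ first clip their $z$-inputs to $[-Z_0,Z_0]$, and then approximate $\hat T_j(\eta,z_{<j},0)$ and $\log\partial_j\hat T_j$ within $\rho=\Omega^{-A}$. On $\mathcal Z$,
$$
|T_j-\hat T_j|\le\rho+2\rho\,|\hat T_j(\eta,z_{\le j})-\hat T_j(\eta,z_{<j},0)|\le101M\rho .
$$
For a large constant $A$ this gives hypothesis (a) of Lemma S2. Everywhere $|g_j|\le C\ell$, and $e^{g_j}\le2$ when $|z_j|\ge Z_0$. Thus $|T_j|\le25M+1+2|z_j|$, which gives hypothesis (b). The weights and the $a_j$ are moderate, so the flow has level $C\ell$. This proves Theorem 1(a). ∎

### S3.2 Rational Quadratic Neural Spline Flows

**Lemma S5 (Stability).** Let $\Gamma=2Ke^\Lambda$. For all $z\in\mathbb R$ and $\mathbf h\in[-\Lambda,\Lambda]^{3K}$, we have $|\tau|\le\max(B,|z|)$ and $|\log\partial_z\tau|\le C\log\Gamma$. Both $\tau$ and $\log\partial_z\tau$ are $\Gamma^C$-Lipschitz in $\mathbf h$.

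*Proof.* The bound on $|\tau|$ follows from monotonicity. All widths, heights and slopes, and the numbers $a,b$ in (2), lie in $[\Gamma^{-C},\Gamma^C]$. We have
$$
r'(v)=\frac{a(1-v)^2+2v(1-v)+bv^2}{\{1+(a+b-2)v(1-v)\}^2}.
$$
The numerator is at least $\min(1,a,b)$, and the expression in braces is at least $1/2$. This bounds $\log\partial_z\tau$. It also bounds the $\mathbf h$-gradients of $\tau$ and $\log\partial_z\tau$ by $\Gamma^C$ while $z$ stays in one closed bin. Both functions are continuous when a knot, including $\pm B$, crosses $z$. ∎

Fix $j$ and $x=(\eta,u_{<j})$. Write $\varrho(v)=\varrho_j(x,v)$, let $F=H_j/\hat f_{j-1}$ be its distribution function, and put $\zeta=\Phi^{-1}\circ F$. When $u_{<j}=\hat u_{<j}$, the map $z_j\mapsto\hat T_j$ is $\sinh\circ\,\zeta^{-1}$.

Put $w=\delta^{1/\sigma}$. Divide $[-R-2,R+2]$ by equally spaced points $v_i$, with spacing $\Delta\in[w/(2\ell\lambda),\,w/(\ell\lambda)]$. Let $\tau^*$ be the spline with knots $(\zeta(v_i),\sinh v_i)$ and slopes $\cosh(v_i)/\zeta'(v_i)$, together with the two end knots $\pm(B,B)$, where $B=25M+Z_0+1$. It has $K\lesssim\mathsf K$ bins.

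**Lemma S6 (Interpolation).** On $\zeta([-R-2,R+2])$,
$$
|\operatorname{arcsinh}\tau^*-\zeta^{-1}|\le C\delta/\lambda,\qquad|\log(\tau^*)'-\log(\sinh\circ\,\zeta^{-1})'|\le C\delta .
$$

*Proof. Step 1: Derivatives on one bin.* Write $v=v_{i-1}+\Delta y$ with $y\in[0,1]$, and let $\partial$ denote differentiation in $y$. Put $w_n=w^{\min(n,\sigma)}$. Then $w_nw_l\le w_{n+l}$ and $w_3=\delta$.

Since $w=h$ when $s\le3$, integrating (S2) over $u_{>j}$ gives $|\partial^n\varrho|\le Cw_n\varrho$ for $n\le3$. Hence $|\partial^n\log\varrho|\le Cw_n$ for $n=1,2,3$.

The function $\log\varrho$ is $C\lambda$-Lipschitz in $v$ on $[-R-3,R+3]$. So for $|v|\le R+2$, both $F(v)$ and $1-F(v)$ are at least $\varrho(v)/(C\lambda)$. As $\min(\Phi,1-\Phi)\le\sqrt{\pi/2}\,\phi$, we get $\zeta'=\varrho/\phi(\zeta)\le C\lambda$. Therefore $0<\partial\zeta\le Cw/\ell$. Also $|\zeta|\le Z_0\le C\ell$.

We now differentiate the identity $\log\partial\zeta=\log\varrho+\zeta^2/2+\text{const}$. Suppose that $|\partial^l\zeta|\le Cw_l/\ell$ for $1\le l\le n$, where $n\le3$. Then $|\partial^l\log\partial\zeta|\le Cw_l$ for these $l$, and so
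$$
|\partial^{n+1}\zeta|\le Cw_n\,\partial\zeta\le Cw_{n+1}/\ell .
$$
By induction this holds for $n=1,2,3$.

Let $X(y)$ and $Y(y)$ be $\zeta$ and $\sinh$, normalized affinely to map $[0,1]$ onto itself. Their first derivatives lie in $[1/2,2]$, and their derivatives of order $n+1$ are $O(w_n)$. By the chain rule and $w_nw_l\le w_{n+l}$, the map $S=Y\circ X^{-1}$ satisfies
$$
1/4\le S'\le4,\qquad\|S^{(n+1)}\|_\infty\le Cw_n\quad(n=1,2,3).
$$

*Step 2: Comparison with the cubic interpolant.* The normalized spline piece is $r$ in (2), with $a=S'(0)$ and $b=S'(1)$. Put $\gamma=a+b-2$. The mean value theorem gives $|a-1|\le Cw_1$. The error formula for the trapezoidal rule applied to $\int_0^1S'=1$ gives $|\gamma|\le Cw_2$.

The cubic Hermite interpolant of $S$ is $P(v)=v+v(1-v)(a-1-\gamma v)$. By Rolle's theorem, $\|P'-S'\|_\infty\le\|S^{(4)}\|_\infty\le C\delta$. Direct calculation gives
$$
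r(v)-P(v)=-\{P(v)-v\}\,\frac{\gamma v(1-v)}{1+\gamma v(1-v)} .
$$
Hence $\|r'-P'\|_\infty\le Cw_1w_2\le C\delta$. It follows that $|\log r'-\log S'|\le C\delta$ and $|r-S|\le C\delta$. Applying $Y^{-1}$ turns the last bound into an error of at most $C\delta\Delta$ in $v$. ∎

**Proof of Theorem 1(b).** Let $\mathbf h^*(x)$ list the logarithms of $B$ and of the widths, heights and interior slopes of $\tau^*$. These are valid parameters for $\tau^*$, because the widths and the heights each sum to $2B$. We have $\varrho_*\le\zeta'\le C\lambda$ on $[-R-2,R+2]$, and the end bins have width and height at least one. So $\|\mathbf h^*\|_\infty\le C\ell$.

To compute $\mathbf h^*$, choose a fixed number of equally spaced nodes in each of the $n_\theta$ grid intervals of the $u_j$-axis, enough to determine the polynomial $H_j(x,\cdot)$ there. The values at these nodes form $O(n_\theta)$ piecewise polynomial functions of $x$, on a grid with $n_\eta^kn_\theta^{j-1}$ cells. As $n_\theta\lesssim\mathsf K$, Lemma S4 computes them jointly at cost $(W+\mathsf K,t)$.

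Each $H_j(x,v_i)$, and each derivative $\hat f_j(x,v_i)$, is a linear combination of boundedly many node values with moderate coefficients. Together with $\hat f_{j-1}(x)$, these give $F(v_i)$, $\zeta(v_i)$, $\zeta'(v_i)$ and the entries of $\mathbf h^*$ at cost $(1,1)$ per knot, by Lemma S3(b). By (S6), the map $\mathbf h^*(\eta,\hat u_{<j}(\eta,z_{<j}))$ has cost $(W+\mathsf K,t)$.

Let $\mathbf h_j$ clip its $z$-inputs to $[-Z_0,Z_0]$ and approximate this map within $\Omega^{-A}$. Its outputs are bounded by $C\ell$, with $C$ independent of $A$. For large $A$, Lemmas S5 and S6 give hypothesis (a) of Lemma S2, and Lemma S5 gives hypothesis (b). The weights are moderate, so the flow has level $C\ell$. ∎

## S4 Proof of Theorem 2

Here $C$ and $c'$ denote positive constants depending only on $d,k,s$. We use Pinsker's inequality $\|q-p\|_1\le\sqrt{2\,\mathrm{KL}(q\|p)}$. We also use the Varshamov–Gilbert bound: for $n\ge8$, the cube $\{0,1\}^n$ contains at least $2^{n/8}$ words at pairwise Hamming distance at least $n/8$ (Tsybakov, 2009, Lemma 2.9).

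### S4.1 Size and Depth

*Step 1: Separated targets.* Fix a nonzero smooth $\psi$ with compact support in $(0,1)^{k+d}$, such that $|\psi|\le1$ and $\int\psi\,d\theta=0$ for every $\eta$. In this subsection put
$$
\delta=C_1\sqrt\varepsilon,\quad h=(C_2\delta)^{1/s}\le1,\quad n_\theta=\lfloor L_\theta/h\rfloor,\quad n_\eta=\lfloor L_\eta/h\rfloor .
$$
Divide $[0,1]^{k+d}$ into $n=n_\eta^kn_\theta^d\ge c'\mathsf N$ equal cells, and let $\psi_i$ be $\psi$ rescaled to cell $i$. For each Varshamov–Gilbert word $\omega$, set
$$
p_\omega=\phi_d+\delta\sum_i\omega_i\psi_i .
$$
For $|a|+|b|\le s$, the derivative of order $(a,b)$ of $p_\omega/\phi_d-1$ is at most $(C/C_2)L_\theta^{|a|}L_\eta^{|b|}$ in absolute value. So $p_\omega\in\mathcal H_s(L_\theta,L_\eta)$ when $C_2$ is large.

*Step 2: Separated maps.* Let $T_\omega$ be the flow for $p_\omega$. For $\omega\ne\omega'$, the function $\Psi=\sum_i(\omega_i-\omega_i')\psi_i$ is bounded by one and is $Cn_\theta$-Lipschitz in $\theta$. With $\eta$ uniform, the Pinsker and Jensen inequalities give
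$$
\mathbb E\Psi(\eta,T_\omega(\eta,Z))-\mathbb E\Psi(\eta,T_{\omega'}(\eta,Z))\ge\delta\|\psi\|_2^2/8-2\sqrt{2\varepsilon}\ge\sqrt\varepsilon
$$
when $C_1$ is large. Choose $1\le Z_1\le C\sqrt{\log(1/\varepsilon)}$ with $\Pr(\|Z\|_\infty>Z_1)\le\sqrt\varepsilon/4$. Then
$$
\sup_{\eta,\ \|z\|_\infty\le Z_1}\|T_\omega-T_{\omega'}\|_\infty\ge\frac{\sqrt\varepsilon}{Cn_\theta}\ge e^{-C\bar\Lambda}. \tag{S7}
$$

*Step 3: Counting.* There are at most $e^{Cm\log(2m)}$ architectures, counting graphs, unit and layer types, output labels and permutations. Fix one, and let $D'=\min(m,D)$, which bounds its depth.

A layer multiplies $\max(1,\|z\|_\infty)$ by at most $2e^\Lambda$. So on the domain in (S7), all network inputs are bounded by $X=e^{CJ\bar\Lambda}$. By induction along the graph, each network is $X(2me^\Lambda)^{D'}$-Lipschitz jointly in its inputs and weights. By Lemma S5 or the UMNN formula, each layer is $e^{C(J+D')\bar\Lambda}$-Lipschitz in the same sense. Hence the flow is $e^{CJ^2D'\bar\Lambda}$-Lipschitz in its weights.

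We can therefore cut $[-e^\Lambda,e^\Lambda]^m$ into $e^{CJ^2mD'\bar\Lambda}$ cubes so small that, by (S7), no cube contains the weights of two of the $T_\omega$. Summing over architectures gives $2^{n/8}\le e^{CJ^2mD'\bar\Lambda}$, which proves (a). ∎

### S4.2 Number of Bins

Each output unit has a bias, so $m\ge K$. Fix a smooth probability density $\chi_0$ with compact support in $(-1,1)$. We use targets that do not depend on $\eta$ and have the form
$$
p(\theta)=\phi_d(\theta)+\{p_*(\theta_1)-\phi(\theta_1)\}\prod_{j\ge2}\chi_0(\theta_j). \tag{S8}
$$
Their first marginal is $p_*$. Choose an $\eta$ at which the KLD is at most $\varepsilon$. The first coordinate of the layer is then a spline $\tau$ with at most $K$ bins, and the density $q$ of $\tau(Z)$, $Z\sim N(0,1)$, satisfies
$$
\|q-p_*\|_1\le\upsilon:=\sqrt{2\varepsilon}.
$$

For the first bound, let $p_*$ range over the one-dimensional version of the family in Section S4.1, with $n=n_\theta$ bumps. Steps 1 and 2 apply unchanged to these marginals. By Lemma S5, at most $e^{CK\bar\Lambda}$ splines can be pairwise separated as in (S7). Hence $K\bar\Lambda\ge c'L_\theta\varepsilon^{-1/(2s)}$.

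It remains to prove $K\ge c'L_\theta\varepsilon^{-1/6}$. The argument rests on the fact that the denominator in (2) is symmetric about the midpoint of its bin.

*Step 1: The target.* Let $L=100L_\theta$. Let $\chi_1$ be smooth, compactly supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. Let $p_*$ be the density of $T_*(Z)$, where
$$
T_*(z)=z+aL^{-1}\chi_1(z)\sin(Lz).
$$
The map $x\mapsto LT_*(x/L)$ and its inverse are within $Ca$ of the identity in $C^{s+1}$. So $p_*-\phi$ is supported in $[-1,1]$, and its $i$th derivative is at most $CaL^i$ in absolute value for $i\le s$. Fix a constant $a\in(0,1/2]$ small enough that (S8) lies in $\mathcal H_s(L_\theta,L_\eta)$.

*Step 2: Localization.* Let $F_*=\Phi\circ T_*^{-1}$ and $\mathcal E(z)=F_*(\tau(z))-\Phi(z)$. The total variation of $\mathcal E$ equals $\|q-p_*\|_1$, so $|\mathcal E|\le\upsilon$. Put
$$
\tilde\tau(x)=L\tau(x/L),\qquad\varphi(x)=LT_*^{-1}(\tau(x/L))=L\Phi^{-1}\big(\Phi(x/L)+\mathcal E(x/L)\big).
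$$
The function $\varphi$ is an increasing bijection. For an interval $I$, let $\nu(I)$ be the variation of $L\mathcal E(x/L)$ on $I$. Then $\nu(\mathbb R)\le L\upsilon$.

Let $I_1,\dots,I_{n_0}$ be the preimages under $\varphi$ of those intervals $[2\pi n+\pi/6,\,2\pi n+5\pi/6]$ that lie in $[-L/4,L/4]$. They are disjoint, they lie in $[-L/3,L/3]$, and $n_0\ge c'L$. On them $\tilde\tau=\varphi+a\sin\varphi$ and $\sin\varphi\ge1/2$.

For an interval $I\subset I_n$ with midpoint $x_0$, freeze the value of $\mathcal E$ and define
$$
\varphi_0(x)=L\Phi^{-1}\big(\Phi(x/L)+\mathcal E(x_0/L)\big),\qquad S=\varphi_0+a\sin\varphi_0 .
$$
Then $\varphi_0(x_0)=\varphi(x_0)=:\varphi_*$, and on $I$,
$$
|\varphi-\varphi_0|+|\tilde\tau-S|\le C\nu(I),\qquad|\varphi_0'-1|+\sum_{i=2}^5|\varphi_0^{(i)}|\le C\upsilon. \tag{S9}
$$
Taking $I=I_n$ gives $2\pi/3\le(1+C\upsilon)|I_n|+C\nu(I_n)$. So either $|I_n|\ge1$ or $\nu(I_n)\ge c'$.

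*Step 3: Short bins.* We claim that there is a constant $w_0\le1/4$ such that every complete bin $I\subset I_n$ of $\tilde\tau$, of length $w\le w_0$, has $\nu(I)\ge c'w^4$.

Put $y=x-x_0$. By the symmetry of the denominator, $\tilde\tau=P(y)/(A_0+A_2y^2)$ on $I$, where $P$ is quadratic and $|A_0|+|A_2|=1$. By (S9),
$$
|(A_0+A_2y^2)S-P|\le C\nu(I)\quad\text{on }I.
$$
Let $t_i=S^{(i)}(x_0)/i!$. The function inside the absolute value has a bounded fifth derivative. Its Taylor coefficients of orders three and four are $A_0t_3+A_2t_1$ and $A_0t_4+A_2t_2$. By (S9),
$$
t_1t_4-t_2t_3=\frac a{24}\sin\varphi_*\,(1-a\cos\varphi_*)+O(\upsilon)\ge c'.
$$
So one of the two coefficients is at least $c'$ in absolute value. Equivalence of norms on quartic polynomials gives $C\nu(I)\ge c'w^4-Cw^5$, which proves the claim.

*Step 4: Long bins.* We claim that if $I\subset I_n$ has length $w_0$ and has no knot in its interior, then $\nu(I)\ge c'$.

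On $I$ we have $\tilde\tau=P/P_1$, where $P$ and $P_1$ have degree at most two and $\sup_I|P_1|=1$. By (S9),
$$
\sup_{|y|\le w_0/2}\big|P_1(y)\{y+a\sin(y+\varphi_*)\}-(P-\varphi_*P_1)(y)\big|\le C\nu(I)+C\upsilon .
$$
The uniform distance from $P_1(y)\{y+a\sin(y+\varphi_*)\}$ to the quadratic polynomials is positive, since the sine is not a rational function. This distance is continuous in $(P_1,\varphi_*\bmod2\pi)$, which ranges over a compact set. So it is at least $c'$, and the claim follows for small $\varepsilon$.

*Step 5: Summation.* Let $K_n$ be the number of knots in $I_n$. Unless $\nu(I_n)\ge c'$, Steps 2 and 4 show that $|I_n|\ge1$ and that the knots cut $I_n$ into pieces shorter than $w_0$. In that case $I_n$ contains at most $K_n$ complete bins, with total length at least $1/2$. Step 3 and convexity give $\nu(I_n)\ge c'K_n^{-3}$.

In all cases $\nu(I_n)\ge c'(1+K_n)^{-3}$. Since $\sum_nK_n\le K+1$, Jensen's inequality gives
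$$
L\sqrt{2\varepsilon}\ge\sum_n\nu(I_n)\ge c'L\,(1+CK/L)^{-3}.
$$
For $\varepsilon\le\varepsilon_0$ this implies $K\ge c'L\varepsilon^{-1/6}$. ∎

## S5 Proofs of the Corollaries and of Table 1

**Proof of Corollary 1.** By (A2), $\Pr(|\theta|>G(z)\mid\eta)\le2\{1-\Phi(z)\}\le e^{-z^2/2}$, which gives Assumption 1(i). By (A1), $\log p(\sinh u\mid\eta)$ is $1$-Lipschitz on $K_\eta\times Q$ for the metric $L_\theta|u-u'|+L_\eta\|\eta-\eta'\|_1$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). This gives (ii), and (A3) is (iii).

For polynomial moduli, $M$, $L_\theta$ and $L_\eta$ are $e^{O(\sqrt{\log(1/\varepsilon)})}$. Take $t=\lfloor\sqrt{\mathsf N}\rfloor$ or $t=1$ in Theorem 1. The term $\mathsf K=L_\theta\varepsilon^{-1/2}$ is absorbed because $k\ge1$.

For optimality, let $p\in\mathcal H_1(1,1)$. It is bounded and satisfies (A3). It satisfies (A1) with $L_S(M)=L_{CP}(M)=M+1$. Its distribution function is also $1$-Lipschitz in $\eta$, as Song et al. require. Its quantile map is smooth, is the identity for $|z|\ge1$, and preserves $[-1,1]$. Since $\partial_zT_p=\phi(z)/p(T_p)$, condition (A2) holds with $M_0=1$, $A_d=3/2$ and $B_d=0$. So one of their classes contains $\mathcal H_1(1,1)$, and Theorem 2(a) applies. ∎

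**Proof of Corollary 2.** The weights range over a compact set, and $T(\eta,z)$ is continuous in them. So the joint law of $(\eta,T(\eta,Z))$ is weakly continuous in the weights. KLD is weakly lower semicontinuous, so a minimizer exists. Its loss is at most that of the flow in Theorem 1. ∎

**Rates in Table 1.** The values of $M$ follow from the usual Gaussian, exponential and polynomial tail bounds. Take $U=\log p(\sinh u\mid\eta)$.

For a normal density, $U$ is quadratic in $\sinh u$ with $C^s$ coefficients. All its derivatives up to order $s$ are $O(M^2)$ on $Q$.

For a generalized Gaussian, $U$ is $-|(\sinh u-m(\eta))/b(\eta)|^{\beta(\eta)}$ plus a $C^1$ function of $\eta$. Its derivative is $O(M^2)$ in $u$ and $O(M^2\log M)$ in $\eta$.

For a Student density, $U$ is $-\tfrac12(\nu+d)\log A$ plus a $C^s$ function of $\eta$, where $A=1+(\theta-m)^\top\Sigma^{-1}(\theta-m)/\nu\asymp1+\|\theta\|^2$. All derivatives of $A$ in $(u,\eta)$ up to order $s$ are $O(A)$, so those of $\log A$ are bounded. An undifferentiated factor $\log A=O(\log M)$ occurs only in pure $\eta$-derivatives.

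Finally, the bounds in Assumption 1(ii) are equivalent, up to constant factors in $L_\theta$ and $L_\eta$, to $|\partial_u^a\partial_\eta^be^U|\le CL_\theta^{|a|}L_\eta^{|b|}e^U$. This property is preserved by finite mixtures with positive $C^s$ weights. ∎

## References

- Álvarez-López, A., Geshkovski, B. and Ruiz-Balet, D. (2025). Constructive approximate transport maps with normalizing flows. arXiv:2412.19366.
- Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*. arXiv:1810.11158.
- Baptista, R., Hosseini, B., Kovachki, N., Marzouk, Y. and Sagiv, A. (2025). An approximation theory framework for measure-transport sampling algorithms. *Mathematics of Computation*. arXiv:2302.13965.
- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.
- Carmona, C. and Nicholls, G. (2022). Scalable semi-modular inference with variational meta-posteriors. arXiv preprint.
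- *Diffeomorphic neural maps with rational quadratic spline couplings* (2026). arXiv:2612.24616.
- Durkan, C., Bekasov, A., Murray, I. and Papamakarios, G. (2019). Neural spline flows. *NeurIPS*. arXiv:1906.04032.
- Geshkovski, B. and Ruiz-Balet, D. (2026). Constructive conditional normalizing flows. arXiv:2602.08606.
- Gregory, J. and Delbourgo, R. (1982). Piecewise rational quadratic interpolation to monotonic data. *IMA Journal of Numerical Analysis* 2.
- Huang, D., Li, T. and Huang, J. (2027). Conditional flow matching: statistical guarantees and stability of generation. arXiv:2612.42058.
- Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis* 53.
- McShane, E. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society* 40.
- Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
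- Plummer, M. (2015). Cuts in Bayesian graphical models. *Statistics and Computing* 25.
- Song, J., Pramanik, S. and Datta, A. (2025). Neural variational cut posteriors without upstream data. arXiv:2510.10268.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wehenkel, A. and Louppe, G. (2019). Unconstrained monotonic neural networks. *NeurIPS*.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.
- Yu, X., Nott, D. and Smith, M. (2023). Variational inference for cutting feedback in misspecified models. *Statistical Science* 38.
- Zech, J. and Marzouk, Y. (2022). Sparse approximation of triangular transports, Part I: the finite-dimensional case. *Constructive Approximation* 55. arXiv:2006.06994.
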